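# The Cost of Local Unlearning for Gaussian Processes with Dense Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local unlearning restores the uncertainty of a Gaussian Process (GP) at chosen locations by deleting as few training points as possible. We ask how many points this is, and where they lie. For the RBF kernel in $d$ dimensions, with data of density $\rho$ and noise variance $\sigma^2$, we show that the minimum over *all* deletion sets is $\rho(\kappa_dR^d+WR^{d-1}+o(R^{d-1}))$. Here $R=\frac1\pi\sqrt{2\log(\rho/\sigma^2)}$, $\kappa_d$ is the volume of the unit ball, and $W$ is the value of an explicit mean-width problem over convex bodies. The leading term depends on neither the anomalies nor the precision, so restoring 1% of the prior variance asymptotically costs as much as restoring 99%. For one anomaly, deleting nearest neighbours matches both terms. The lower bound rests on a Remez-type inequality with a sharp constant, which we derive from a conservation law for an obstacle problem.

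## 1 Introduction

A GP that has seen many observations is confident, and it stays confident when the function it models changes. Ziomek and Bogunovic [18] proposed *local unlearning* as a remedy: find the smallest set $\mathcal S^\star$ of training points whose deletion returns the variance at detected anomalies almost to its prior value. They treat this as a combinatorial problem, and state both the quality and the running time of their greedy algorithm in terms of $|\mathcal S^\star|$. The size of $\mathcal S^\star$ itself is left open. Yet it determines how local unlearning can be, whichever algorithm is used.

In this paper we determine $|\mathcal S^\star|$ to two asymptotic orders for the RBF kernel and dense data, in every fixed dimension. The main difficulty is that a deletion set can be arbitrary. It could consist of many small holes, or leave a sparse set of points behind. We prove that no such pattern improves on a convex hole in either of the first two orders, and we characterise the best convex holes.

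**Related Work:** Our results use neither the greedy guarantee stated in [18] nor its submodularity assumption. Ye et al. [17] study the worst-case hardness of removing sensors from a Kalman filter. Lederer et al. [11] bound the posterior variance from above using nearby data, and Cai et al. [6] bound it from below far from the data. Karvonen and Oates [9] argue that the RBF kernel makes this variance far too small. Optimal extrapolation of analytic and entire functions from noisy samples is studied in [7, 3], and prediction from a half-line is classical [15]. These estimates concern a prescribed observation region, whereas we optimise over all subsets of the data.

Extremal problems over arbitrary sets lead to Remez inequalities. Abreu and Speckbacher [1] recently proved a sharp one for bandlimited functions. We are not aware of an earlier version of Theorem 2.5, or of asymptotics for $|\mathcal S^\star|$. Several of our tools are borrowed. Reduction to rays goes back to Brudnyi and Ganzburg [4], the product in Appendix B is a standard multiplier construction [10], and Lemma C.2 uses Hardy's argument [8]. Measuring a level set through the argument of an analytic function is in the spirit of Stein and Weiss [14].

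## 2 Optimal unlearning

Fix $d\ge1$ and measure distance in lengthscales, so that $k(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^d$. For a finite dataset $\mathcal D$, the posterior variance is $\sigma^2_{\mathcal D}(x)=1-\boldsymbol k_{\mathcal D}^T(\boldsymbol K_{\mathcal D}+\sigma^2I)^{-1}\boldsymbol k_{\mathcal D}$.

**Definition 2.1** ([18]). *Fix a finite nonempty set $\mathcal U\subset\mathbb R^d$ and a precision $\eta\in(0,1)$. A set $\mathcal S\subset\mathcal D$ is feasible if $\sigma^2_{\mathcal D\setminus\mathcal S}(u)\ge1-\eta$ for all $u\in\mathcal U$. We write $\mathcal S^\star$ for any feasible set of minimum size.*

We consider a sequence of datasets whose density $\rho$ tends to infinity, and all limits refer to this sequence. The noise variance may be fixed or may vary. Put $\lambda=\rho/\sigma^2$ and $\Lambda=[-\log\rho,\log\rho)^d$.

**Assumption 2.2.** *We have $\lambda\to\infty$ and $\log\lambda=O(\log\rho)$. Every unit cube contains $O(\rho)$ data points, uniformly. For some fixed $c\in(0,1)$, the number of data points in every half-open axis-parallel cube $Q\subset\Lambda$ is within $\rho^{1-c}$ of $\rho\operatorname{vol}Q$.*

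The conditions on the data hold for a regular grid in any bounded window containing $\Lambda$. They also hold, with probability tending to one, for uniform samples from a cube that contains $\Lambda$ and has volume polynomial in $\rho$.

Let $B$ be the closed unit ball, $\kappa_d$ its volume and $Z\sim\mathcal N(0,I_d)$. For a nonempty set $K$, let $h_K(\theta)=\sup_{x\in K}x\cdot\theta$. Define

$$
R=\frac{\sqrt{2\log\lambda}}{\pi},\qquad W(K)=\int_{\mathbb S^{d-1}}h_K(\theta)\,d\theta,\qquad p_K(x)=\Pr\left(x+\tfrac12Z\in K\right).
$$

Here $d\theta$ is surface measure, or counting measure if $d=1$. For convex $K$, the quantity $W(K)$ is proportional to the mean width. It is the length of $K$ when $d=1$ and the perimeter when $d=2$. Call a compact convex set $K$ *admissible* if $p_K(u)\ge1-\eta$ for all $u\in\mathcal U$. We can now state the main result, which is proved in Appendix D.

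**Theorem 2.3.** *Let $W_\eta(\mathcal U)$ be the infimum of $W(K)$ over admissible $K$. Under Assumption 2.2,*

$$
|\mathcal S^\star|=\rho\left(\kappa_dR^d+W_\eta(\mathcal U)\,R^{d-1}+o(R^{d-1})\right).
$$

*If $d\ge2$, every optimal set is asymptotically a ball: $|\mathcal S^\star\,\triangle\,(\mathcal D\cap RB)|=O(R^{-1/2})\,|\mathcal S^\star|$.*

The body $K$ describes which points to delete. Let $\mathcal S_K=\mathcal D\cap(K+RB)$ be the data within distance $R$ of $K$. The next result is also proved in Appendix D.

**Theorem 2.4.** *Under Assumption 2.2, for every nonempty compact convex $K$ and every $x\in\mathbb R^d$, we have $\sigma^2_{\mathcal D\setminus\mathcal S_K}(x)\to p_K(x)$.*

This suggests a procedure that does not need to know $\rho$.

---

**Algorithm 1** Nearest-first unlearning

**Require:** data $\mathcal D$, anomalies $\mathcal U$, precision $\eta$, admissible body $K$

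1: Sort $\mathcal D$ by increasing distance from $K$

2: Find the shortest feasible prefix by binary search, and delete it

---

For every $\epsilon>0$, the set $\mathcal S_{K+\epsilon B}$ is such a prefix, and Theorem 2.4 shows that it is eventually feasible. By the count (7) in Appendix D, Algorithm 1 deletes at most $\rho(\kappa_dR^d+(W(K)+o(1))R^{d-1})$ points.

Both theorems start from a variational formula. Let $g(x)=(2/\pi)^{d/4}e^{-|x|^2}$ and $g_x=g(\cdot-x)$. Then $k(x,x')=\langle g_x,g_{x'}\rangle$ in real $L^2(\mathbb R^d)$, and $p_K(x)=\int_Kg_x^2$. Woodbury's identity gives

$$
\sigma^2_{\mathcal D\setminus\mathcal S}(u)=\max_{\mathcal E_{\mathcal S}(\psi)\le1}(g*\psi)(u)^2,\qquad \mathcal E_{\mathcal S}(\psi)=\|\psi\|^2+\sigma^{-2}\sum_{x\in\mathcal D\setminus\mathcal S}(g*\psi)(x)^2. \tag{1}
$$

Unlearning therefore requires a function $f=g*\psi$ that is large at $u$ and very small at almost all retained points. This function is entire, and Cauchy–Schwarz gives

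$$
|f(x+iy)|\le\|\psi\|\,e^{|y|^2}. \tag{2}
$$

The following inequality, proved in Appendix A, limits how concentrated such a function can be.

**Theorem 2.5.** *Let $f$ be entire on $\mathbb C$, with $|f(x+iy)|\le e^{y^2}$ and $f(0)\ne0$. For all $L,X>0$,*

$$
\sqrt{1+L/X^2}\;\operatorname{vol}\{x\in(0,X):|f(x)|>e^{-L}\}\ \ge\ \frac2\pi\sqrt L-\sqrt{-\log|f(0)|}.
$$

The construction in Appendix B shows that the constant $2/\pi$ cannot be increased.

## 3 Applications

### 3.1 A single anomaly

Let $\mathcal U=\{u\}$ and define $r_\eta$ by $\Pr(|Z|\le2r_\eta)=1-\eta$. The ball $u+r_\eta B$ is admissible. No admissible body has smaller volume, because the Gaussian density decreases radially. Urysohn's inequality [13] says that balls minimise $W$ at fixed volume. Hence $W_\eta(\{u\})=d\kappa_dr_\eta$, and

$$
|\mathcal S^\star|=\rho\,\kappa_d\left(\frac1\pi\sqrt{2\log\frac{\rho}{\sigma^2}}+r_\eta+o(1)\right)^d .
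$$

Deleting the nearest neighbours of $u$ attains this formula. Since $r_\eta>0$ for every $\eta<1$, forgetting has a sharp threshold. After deleting *any* $\rho\kappa_dR^d$ or fewer points, the variance at $u$ still tends to zero. A budget larger by a factor $1+O(1/R)$ restores 99% of the prior variance.

For comparison, the elementary bound $\sigma^2_{\mathcal D\setminus\mathcal S}(u)\ge1-\sigma^{-2}\sum_{x\in\mathcal D\setminus\mathcal S}k(u,x)^2$ certifies unlearning only at radius $(1+o(1))\sqrt{\log\lambda}$. It overestimates the number of deletions by an asymptotic factor $(\pi/\sqrt2)^d\approx2.22^d$.

### 3.2 Several anomalies

For convex $K$, the function $p_K$ is log-concave [12]. Thus $W_\eta(\mathcal U)$ depends only on the convex hull of $\mathcal U$. Adding finitely many anomalies inside that hull changes neither term of the cost, however far they are from the original ones.

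The body $\operatorname{conv}\mathcal U+r_\eta B$ is always admissible. If $\eta\le1/2$, every admissible body contains $\mathcal U$, since otherwise a separating hyperplane would give $p_K(u)<1/2$. In that case

$$
W(\operatorname{conv}\mathcal U)\le W_\eta(\mathcal U)\le W(\operatorname{conv}\mathcal U)+d\kappa_dr_\eta .
$$

In the plane, the second coefficient is therefore the perimeter of the convex hull of the anomalies, up to an additive $2\pi r_\eta$.

### 3.3 Comparison with Matérn kernels

Formula (1) has the same form in any reproducing kernel Hilbert space. For Matérn kernels, compactly supported functions are dense in that space. A hole of fixed radius is then feasible for every dataset and noise level, so $|\mathcal S^\star|=O(\rho)$. For the RBF kernel, Theorem 2.3 shows that an additional factor of order $(\log\lambda)^{d/2}$ is unavoidable.

## 4 Conclusions

For dense data and the RBF kernel, the first two orders of the unlearning cost are given by one explicit radius and one problem in convex geometry. The result is asymptotic, with $d$, $\mathcal U$ and $\eta$ fixed. We prove no rate for the error term, and $R$ grows slowly ($R\approx1.67$ at $\lambda=10^6$), so at practical sizes feasibility should be checked directly, as in Algorithm 1. The optimal hole for Matérn kernels is not determined here.

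# A Proof of Theorem 2.5

Write $z=x+iy$. We use three classical facts.

- The upper semicontinuous regularisation of the supremum of a family of subharmonic functions, locally bounded above, is subharmonic. It equals the supremum outside a polar set [2].
- A nondegenerate segment in $\mathbb C$ is non-thin at each of its points. So an upper bound by a constant for a subharmonic function, valid on the segment outside a polar set, holds on the whole segment [2].
- On an open set, a subharmonic function that lies below a smooth obstacle, and is harmonic wherever it is strictly below it, is locally $C^{1,1}$ [5].

**Lemma A.1.** *Let $E\subset(0,\infty)$ be a finite union of nondegenerate closed intervals, one of them unbounded. Let $a=\operatorname{vol}((0,\infty)\setminus E)$ and $Y>0$. If $\phi$ is subharmonic on $\mathbb C$, with $\phi\le y^2$ everywhere and $\phi\le-Y^2$ on $E$, then $\phi(0)\le-(2Y/\pi-a)_+^2$.*

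*Proof.* **Step 1: the extremal function.** By the first two facts, there is a largest function $v$ satisfying the hypotheses. It suffices to bound $v(0)$. By maximality, $v$ is even in $y$. Poisson modification on small discs shows that $v$ is harmonic on $\{v<y^2\}\setminus E$. So $v$ is locally $C^{1,1}$ off $E$, with $0\le\Delta v\le2$ almost everywhere there. We call $\{v=y^2\}$ the *contact set*.

Both of the functions

$$
v_0=y^2-(Y-|y|)_+^2,\qquad v_1=y^2-(x+Y)_+^2
$$

satisfy the hypotheses, so $v\ge\max(v_0,v_1)$. Hence the contact set contains $\{|y|\ge Y\}$ and $\{x\le-Y\}$. Also $v\ge-Y^2$, with equality on $E$. Upper semicontinuity then makes $v$ continuous at points of $E$.

**Step 2: monotonicity.** Let $H$ be either $\{y>b\}$ with $b>0$, or $\{x<b\}$ with $b<0$. Let $r$ be reflection in $\partial H$. The function equal to $\max(v,v\circ r)$ on $H$ and to $v$ elsewhere is subharmonic. It satisfies the hypotheses, because $H$ misses $E$ and $r$ does not increase $|y|$ on $H$. Maximality gives $v\circ r\le v$ on $H$. Therefore $v_y\ge0$ for $y>0$, and $v_x\le0$ for $x<0$.

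In fact $v_y>0$ for $y>0$. At contact points, $v_y=2y$. A zero of $v_y$ at any other point would force $v_y$ to vanish on that component of $\{y>0,\ v<y^2\}$. Moving upwards to the first contact point would then contradict the continuity of $v_y$.

**Step 3: behaviour as $x\to\infty$.** Take $X_0$ with $[X_0,\infty)\subset E$, and put $q=v-v_0$. On the half-strip $\{x>X_0,\ 0<y<Y\}$, the function $q$ is nonnegative, bounded and subharmonic. It vanishes on both horizontal sides. So $q\to0$ uniformly as $x\to\infty$.

For large $x$, there are consequently no contact points with $0<y<Y/2$, and $q$ is harmonic there. The odd extension of $q$ from $y>0$ is thus locally $C^{1,1}$ on a right half-plane, with $|\Delta q|\le2$. The interior estimate $|\nabla q|\le C(s^{-1}\sup|q|+s)$ on discs of radius $s$ now gives

$$
\nabla v(x+iy)\to(0,2Y)\quad\text{as }x\to\infty,\text{ uniformly for }0<y\le Y. \tag{3}
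$$

**Step 4: a conservation law.** Fix $\tau>0$. In the upper half-plane, set

$$
G=v_y+iv_x,\qquad \Theta=\log(G+i\tau)+\log(G-i\tau),
$$

with principal logarithms. Since $\operatorname{Re}G>0$, the function $\Theta$ is locally Lipschitz and $|\operatorname{Im}\Theta|\le\pi$. We claim that

$$
\partial_x\operatorname{Re}\Theta=\partial_y\operatorname{Im}\Theta\quad\text{almost everywhere.}
$$

Off the contact set, $\Theta$ is holomorphic and this is a Cauchy–Riemann equation. On the contact set, $\Theta=\log(4y^2+\tau^2)$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, so both sides vanish almost everywhere there.

Integrate over $[-Y,X]\times[\delta,Y]$ with $X$ large. The top and left sides lie in the contact set, so

$$
-\int_{-Y}^X\operatorname{Im}\Theta(x+i\delta)\,dx=\int_\delta^Y\left[\operatorname{Re}\Theta(X+iy)-\log(4y^2+\tau^2)\right]dy.
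$$

Let $\delta\to0$. At an interior point of $E$, Schwarz reflection shows that $G$ has a real limit, so $\operatorname{Im}\Theta\to0$. At a real point $x\notin E$, evenness gives $G\to iv_x(x)$. If moreover $v_x(x)>-\tau$, then $\arg(G+i\tau)\to\pi/2$, and so $\limsup(-\operatorname{Im}\Theta)\le0$. Apply the reverse Fatou lemma, and then let $X\to\infty$ using (3). This gives

$$
\begin{aligned}
\pi\operatorname{vol}\{x\in(-Y,\infty)\setminus E:-v_x(x)\ge\tau\}
&\ge\int_0^Y\log\frac{4Y^2+\tau^2}{4y^2+\tau^2}\,dy\\
&=2Y-\tau\arctan\frac{2Y}\tau\ \ge\ 2Y-\frac{\pi\tau}2 .
\end{aligned}
$$

**Step 5: integration in $\tau$.** At most length $a$ of this set lies in $(0,\infty)$. Since $v(-Y)=0$ and $-v_x\ge0$ on $(-Y,0)$,

$$
-v(0)=\int_0^\infty\operatorname{vol}\{x\in(-Y,0):-v_x(x)\ge\tau\}\,d\tau\ge\int_0^\infty\left(\frac{2Y}\pi-a-\frac\tau2\right)_+d\tau=\left(\frac{2Y}\pi-a\right)_+^2 .\qquad\square
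$$

*Proof of Theorem 2.5.* We may assume $|f(0)|>e^{-L}$, as otherwise the right side is negative. Put $F(z)=f(z)e^{-Lz^2/X^2}$ and $s=\sqrt{1+L/X^2}$, so that $|F(z)|\le e^{s^2y^2}$.

On the real line, $|F|^2-e^{-2L}$ is real-analytic, positive at $0$ and negative beyond $X$. It therefore has finitely many positive zeros. Let $E_0$ be the closure of $\{x>0:|F(x)|<e^{-L}\}$. Apply Lemma A.1 with $\phi(z)=\log|F(z/s)|$, $E=sE_0$ and $Y=\sqrt L$. The resulting $a$ is at most the left side of the claimed inequality, and the lemma gives $a\ge2Y/\pi-\sqrt{-\log|f(0)|}$. $\square$

# B Construction of Concentrated Functions

**Lemma B.1.** *For each $T>0$ there is an even entire function $m_T$, real on $\mathbb R$ and of exponential type at most $T/\pi$, such that*

$$
|m_T(x)|\le C(1+x^2)^2e^{-\min(x^2,T^2)/4}\qquad(x\in\mathbb R),
$$

*where $C$ is absolute. Moreover, $m_T(x)\to e^{-x^2/4}$ as $T\to\infty$.*

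*Proof.* Set

$$
\nu(t)=\frac{t}{2\pi^2}\log\left|\frac{T+t}{T-t}\right|,\qquad m_T(z)=\prod_{j\ge1}\left(1-\frac{z^2}{t_j^2}\right),
$$

where $t_j\ge0$ is defined by $\int_0^{t_j}\nu=j$ for $j\ge0$. Since $\nu(t)\to T/\pi^2$, we have $t_j\sim\pi^2j/T$. Comparison with the product for $\sinh$ shows that the type is at most $T/\pi$.

We first show that

$$
V(x):=\int_0^\infty\log|1-x^2/t^2|\,\nu(t)\,dt=-\tfrac14\min(x^2,T^2). \tag{4}
$$

Let $\mathcal H$ be the Hilbert transform, with kernel $1/(\pi(x-t))$, and let $h(t)=\frac t2\mathbf 1_{|t|<T}$. Direct integration gives $\nu=T/\pi^2+\pi^{-1}\mathcal Hh$. The constant contributes nothing to $V$, because $\int_0^\infty\log|1-x^2/t^2|\,dt=0$. Hence $V'=\mathcal H^2h=-h$ as distributions. Since $V$ is continuous and $V(0)=0$, (4) follows.

Fix $x>0$ and choose $l$ with $t_l\le x<t_{l+1}$. The function $q(t)=\log|1-x^2/t^2|$ decreases on $(0,x)$ and increases on $(x,\infty)$. For $j\le l$, bound $q(t_j)$ by $\int_{t_{j-1}}^{t_j}q\nu$. For $j>l$, bound it by $\int_{t_j}^{t_{j+1}}q\nu$. Summing and using Jensen's inequality,

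$$
\log|m_T(x)|\le V(x)-\int_{t_l}^{t_{l+1}}q\nu\le V(x)+2\log\int_{t_l}^{t_{l+1}}e^{-q/2}\nu .
$$

The range $t\ge2x$ contributes at most $\sqrt{4/3}$ to the last integral. With $b=T/x$, the range $t<2x$ contributes at most

$$
\frac{x^2}{2\pi^2}\int_0^2\frac{s^2}{|s^2-1|^{1/2}}\log\left|\frac{b+s}{b-s}\right|ds\le Cx^2 .
$$

The constant is uniform in $b$, by Hölder's inequality with exponents $3/2$ and $3$. This proves the bound.

Finally, $\nu(t)\asymp t^2/T$ on $(0,T/2)$, so $t_1\asymp T^{1/3}$ for large $T$. By monotonicity of $t^{-2}$,

$$
\frac14-O(t_1/T)=\int_{t_1}^\infty\frac{\nu(t)}{t^2}dt\le\sum_{j\ge1}t_j^{-2}\le\int_0^\infty\frac{\nu(t)}{t^2}dt=\frac14 .
$$

Since $t_1\to\infty$, it follows that $\log m_T(x)\to-x^2/4$. $\square$

**Lemma B.2.** *Let $\psi$ be smooth and supported in a compact convex set $K$. There are $\psi_\rho\to\psi$ in $L^2$ with $\mathcal E_{\mathcal S_K}(\psi_\rho)\to\|\psi\|^2$.*

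*Proof.* Take $T=\pi R$, so that $e^{-T^2/2}=1/\lambda$, and put $M(\omega)=m_T(|\omega|)$. By Phragmén–Lindelöf, $|m_T(z)|\le C_T(1+|z|)^4e^{R|\operatorname{Im}z|}$. The entire extension of $M$ to $\mathbb C^d$ is $m_T(\sqrt{\zeta\cdot\zeta})$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem, $M=\hat\mu$ for a distribution $\mu$ supported in $RB$.

Define

$$
\hat\psi_\rho(\omega)=\hat\psi(\omega)M(\omega)e^{|\omega|^2/4}\mathbf 1_{|\omega|\le T}.
$$

Lemma B.1 and dominated convergence give $\psi_\rho\to\psi$ in $L^2$.

Since $\hat g(\omega)=\hat g(0)e^{-|\omega|^2/4}$, the error $\xi=\hat g(0)\,\mu*\psi-g*\psi_\rho$ has Fourier transform $\hat g(0)\hat\psi M\mathbf 1_{|\omega|>T}$. Its Sobolev norm therefore satisfies

$$
\|\xi\|_{H^d}^2\le\frac C\lambda\int_{|\omega|>T}(1+|\omega|^2)^{d+4}|\hat\psi|^2=o(1/\lambda).
$$

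Outside $K+RB$ we have $\mu*\psi=0$, so $|g*\psi_\rho|=|\xi|$ there. Apply the Sobolev embedding on each cube of the unit lattice, and recall that each cube holds $O(\rho)$ points. We obtain

$$
\sigma^{-2}\sum_{x\in\mathcal D\setminus\mathcal S_K}(g*\psi_\rho)(x)^2\le C\lambda\|\xi\|^2_{H^d}\to0 .\qquad\square
$$

# C Lower Bound for Arbitrary Deletion Sets

Throughout this appendix, $\mathcal S\subset\mathcal D$ is any sequence of deletion sets and $J$ is fixed. Let $\psi_\rho^1,\dots,\psi_\rho^J$ satisfy $\mathcal E_{\mathcal S}(\psi^j_\rho)\le1$. Put

$$
f^j_\rho=g*\psi^j_\rho,\qquad \varepsilon=\sqrt{\frac{\log\lambda}{\lambda}},\qquad A=\{x\in\Lambda:\max_j|f^j_\rho(x)|>3\varepsilon\}.
$$

We first pass from counting points to measuring volume.

**Lemma C.1.** *Uniformly over convex sets $\Gamma\subset\Lambda$,*

$$
|\mathcal D\cap\Gamma|=\rho(\operatorname{vol}\Gamma+o(1)),\qquad|\mathcal S\cap\Gamma|\ge\rho(\operatorname{vol}(A\cap\Gamma)-o(1)).
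$$

*Proof.* Partition $\Lambda$ into cubes of side $\delta\asymp\rho^{-c/(2d)}$. Each holds $\rho\delta^d(1+O(\rho^{-c/2}))$ points. The cubes meeting $\partial\Gamma$ have total volume $O(\delta\log^{d-1}\rho)=o(1)$. This proves the first claim.

By (2), the function $\zeta\mapsto f_\rho^j(\zeta x)$ is bounded by $e^{4|x|^2}$ on $|\zeta|=2$. So the degree-$N$ Taylor polynomial $P^j$ of $f^j_\rho$ has error at most $2^{-N}e^{4|x|^2}$ at $x$. Some $N=O(\log^2\rho)$ makes this smaller than $\varepsilon$ throughout $\Lambda$.

We use the following bound of Wongkew [16]. Take the zeros of a nonzero degree-$N$ polynomial inside a ball of radius $r$. Their $\delta$-neighbourhood has volume at most $C_d\sum_{i=1}^d(N\delta)^ir^{d-i}$. Thus the cubes meeting $\{P^j=\pm2\varepsilon\}$, for some nonconstant $P^j$, have total volume $o(1)$. Discard these cubes and those meeting $\partial\Gamma$.

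Any remaining cube that meets $A\cap\Gamma$ lies inside $\Gamma$. For some $j$, it satisfies $|P^j|>2\varepsilon$ throughout, and hence $|f^j_\rho|>\varepsilon$ throughout. These cubes hold at least $\rho(\operatorname{vol}(A\cap\Gamma)-o(1))$ points. Since $\mathcal E_{\mathcal S}(\psi_\rho^j)\le1$, at most $J\sigma^2/\varepsilon^2=o(\rho)$ of those points are retained. $\square$

The next lemma recovers the support of $\psi$ from the decay of $g*\psi$ along rays.

**Lemma C.2.** *Let $0<\|\psi\|\le1$, $f=g*\psi$ and $\theta\in\mathbb S^{d-1}$. For almost every $x$,*

$$
\sup_{t\ge0}\left(t-\sqrt{-\log|f(x+t\theta)|}\right)\ge h_{\operatorname{supp}\psi}(\theta)-x\cdot\theta .
$$

*Proof.* We begin with a one-dimensional claim. If $\varphi\in L^2(\mathbb R)$ and $|g*\varphi(t)|\le e^{-(t-\beta)^2}$ for all large $t$, then $\varphi=0$ almost everywhere on $(\beta,\infty)$.

Translate so that $\beta=0$, and let $F(z)=\int_0^\infty\varphi(w)e^{-w^2+2zw}dw$. This function is entire, and $|F(z)|\le Ce^{(\operatorname{Re}z)_+^2}$. It is bounded on the positive real axis: the integral over $\mathbb R$ is bounded there by hypothesis, and the integral over $(-\infty,0)$ by Cauchy–Schwarz.

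In the first quadrant, consider $F(z)e^{i\epsilon z^2}$ with $\epsilon>0$. It is bounded independently of $\epsilon$ on the real axis and on the sector $2\epsilon\operatorname{Im}z\ge\operatorname{Re}z$. The remaining sector has opening less than $\pi/2$, so Phragmén–Lindelöf gives the same bound there. Letting $\epsilon\to0$ and using conjugation symmetry, we find that $F$ is bounded on $\mathbb C$. It tends to zero along the negative real axis, so $F\equiv0$. This proves the claim.

For the lemma, rotate so that $\theta=e_1$, and write $x=(x_1,x')$. Then $f(\cdot,x')$ is the convolution of the one-dimensional $g$ with

$$
\varphi_{x'}(w_1)=(2/\pi)^{(d-1)/4}\int e^{-|x'-w'|^2}\psi(w_1,w')\,dw'.
$$

For $d=1$, this is just $\psi$. Given a rational $\beta<h_{\operatorname{supp}\psi}(e_1)$, choose a test function $\chi$ supported in $(\beta,\infty)$ with $\int\chi(w_1)\psi(w_1,\cdot)\,dw_1\ne0$. The map $x'\mapsto\langle\varphi_{x'},\chi\rangle$ is a Gaussian convolution of this nonzero function. It is real-analytic and not identically zero, so it is nonzero almost everywhere.

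Therefore $\sup\operatorname{supp}\varphi_{x'}\ge h_{\operatorname{supp}\psi}(e_1)$ for almost every $x'$. If the supremum in the lemma is $b<\infty$, the claim gives $\sup\operatorname{supp}\varphi_{x'}\le x_1+b$. $\square$

**Proposition C.3.** *Suppose that $\psi^j_\rho$ converges weakly to $\psi^j\ne0$ for each $j$. Let $K$ be the closed convex hull of $\bigcup_j\operatorname{supp}\psi^j$. Then*

$$
\liminf\frac{|\mathcal S|/\rho-\kappa_dR^d}{R^{d-1}}\ge W(K),
$$

*where $W(K)=\infty$ if $K$ is unbounded.*

*Proof.* The functions $f_\rho^j$ are uniformly Lipschitz and converge pointwise to $f^j=g*\psi^j$. So they converge locally uniformly. Fix a ball $B_0$ on which $|f^1|$ is bounded away from zero. For $x\in B_0$, let

$$
a_\rho(x,\theta)=\operatorname{vol}\{t>0:x+t\theta\in A\}.
$$

Take $e^{-L}=3\varepsilon$ and $X=\frac12\log\rho$. Then $L=\frac12\log\lambda-O(\log\log\lambda)$ and $L^{3/2}/X^2\to0$. Hence

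$$
\frac{(2/\pi)\sqrt L}{\sqrt{1+L/X^2}}=R-o(1). \tag{5}
$$

By (2), Theorem 2.5 applies to the restriction of $f^j_\rho$ to any real line. Applied to $f^1_\rho$ from the starting point $x$, it gives $a_\rho\ge R-C_0$ uniformly on $B_0\times\mathbb S^{d-1}$, for some constant $C_0$ and all large $\rho$.

Now fix $j$ and $t\ge0$ with $f^j(x+t\theta)\ne0$. The function $f^j$ has finitely many zeros on the segment from $x$ to $x+t\theta$. So the length of the part of this segment lying in $A$ tends to $t$. The next stretch of the ray, of length $X$, eventually lies in $\Lambda$. Applying Theorem 2.5 to that stretch gives

$$
\liminf\,(a_\rho(x,\theta)-R)\ge t-\sqrt{-\log|f^j(x+t\theta)|}.
$$

Take the supremum over $t$ and $j$. By Lemma C.2 and Fubini's theorem, for almost every $(x,\theta)$,

$$
\liminf\,(a_\rho(x,\theta)-R)\ge h_K(\theta)-x\cdot\theta. \tag{6}
$$

Among subsets of $(0,\infty)$ of a given length, an initial interval minimises $\int t^{d-1}dt$. Polar coordinates about $x$, followed by convexity of $a\mapsto a^d$, therefore give

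$$
\operatorname{vol}A\ge\frac1d\int a_\rho(x,\theta)^d\,d\theta\ge\kappa_dR^d+R^{d-1}\int(a_\rho(x,\theta)-R)\,d\theta .
$$

Average over $x\in B_0$. The integrand is at least $-C_0$, so Fatou's lemma applies with (6). The term $x\cdot\theta$ integrates to zero. Lemma C.1 with $\Gamma=\Lambda$ finishes the proof. $\square$

# D Proofs of Theorems 2.3 and 2.4

For a nonempty compact convex $K$, Steiner's formula [13] says that $\operatorname{vol}(K+RB)$ is a polynomial in $R$ with leading terms $\kappa_dR^d+W(K)R^{d-1}$. Since $R=O(\sqrt{\log\rho})$, the set $K+RB$ eventually lies in $\Lambda$. Lemma C.1 gives

$$
|\mathcal S_K|=\rho\left(\kappa_dR^d+W(K)R^{d-1}+o(R^{d-1})\right). \tag{7}
$$

*Proof of Theorem 2.4.* First suppose that $K$ has nonempty interior. By (1) and Lemma B.2, every nonzero smooth $\psi$ supported in $K$ satisfies

$$
\liminf\sigma^2_{\mathcal D\setminus\mathcal S_K}(x)\ge\langle\psi,g_x\rangle^2/\|\psi\|^2 .
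$$

The supremum of the right side is $\int_Kg_x^2=p_K(x)$.

Suppose that along a subsequence the variance tends to a limit greater than $p_K(x)$. Pass to a further subsequence on which the maximisers $\psi^1_\rho$ in (1) converge weakly to some $\psi^1$. Then $\|\psi^1\|\le1$ and $\langle\psi^1,g_x\rangle^2>\int_Kg_x^2$. So $\psi^1$ is not supported in $K$.

Choose a smooth $\psi^2$ of norm $1/2$ whose support is exactly $K$, and take $\psi^2_\rho$ from Lemma B.2. Eventually $\mathcal E_{\mathcal S_K}(\psi^2_\rho)\le1$. The closed convex hull $K'$ of the two supports strictly contains $K$, so $W(K')>W(K)$. But Proposition C.3 and (7) give $W(K')\le W(K)$, a contradiction.

If $K$ has empty interior, apply the result to $K+\epsilon B$. Deleting more points cannot decrease the variance, and $p_{K+\epsilon B}(x)\to0=p_K(x)$ as $\epsilon\to0$. $\square$

*Proof of Theorem 2.3.* **Upper bound.** If $K$ is admissible and $\epsilon>0$, then $p_{K+\epsilon B}(u)>1-\eta$ for every $u\in\mathcal U$. By Theorem 2.4, $\mathcal S_{K+\epsilon B}$ is eventually feasible. Apply (7), let $\epsilon\to0$, and take the infimum over $K$.

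**Lower bound.** Pass to a subsequence attaining the lower limit of $(|\mathcal S^\star|/\rho-\kappa_dR^d)/R^{d-1}$. For each $u\in\mathcal U$, let $\psi^u_\rho$ be a maximiser in (1) for $\mathcal S^\star$. Along a further subsequence, these converge weakly to functions $\psi^u$ with $\|\psi^u\|\le1$ and $\langle\psi^u,g_u\rangle^2\ge1-\eta$.

Let $K$ be the closed convex hull of their supports. Cauchy–Schwarz gives $p_K(u)\ge1-\eta$ for every $u\in\mathcal U$. By Proposition C.3, the lower limit is at least $W(K)$. The upper bound then forces $K$ to be bounded. So $K$ is admissible and $W(K)\ge W_\eta(\mathcal U)$.

**Shape.** Let $d\ge2$ and fix $u\in\mathcal U$. Define $A$ as in Appendix C from the single function $\psi^u_\rho$. By Theorem 2.5 and (5), every ray from $u$ meets $A$ in length at least $R'=R-C_0$, where $C_0$ depends only on $\eta$.

Let $\ell(\theta)$ be the length of $\{t\in(0,R'):u+t\theta\notin A\}$. The ray must meet $A$ in length at least $\ell(\theta)$ beyond $R'$. Therefore

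$$
\int_0^\infty\mathbf 1_A(u+t\theta)\,t^{d-1}dt\ge\frac{R'^d}d+\int_{R'}^{R'+\ell(\theta)}\left(t^{d-1}-R'^{\,d-1}\right)dt\ge\frac{R'^d}d+\frac{d-1}2R'^{\,d-2}\ell(\theta)^2 .
$$

Lemma C.1 and the upper bound give $\operatorname{vol}A\le\kappa_dR^d+O(R^{d-1})$. Integrating over $\theta$ yields $\int\ell^2=O(R)$, and hence $\int\ell=O(\sqrt R)$. So the ball $\Gamma=u+R'B$ satisfies $\operatorname{vol}(\Gamma\setminus A)=O(R^{d-1/2})$.

By Lemma C.1, all but $O(\rho R^{d-1/2})$ points of $\mathcal D\cap\Gamma$ belong to $\mathcal S^\star$. The sizes of these two sets differ by $O(\rho R^{d-1})$. The sets $\mathcal D\cap\Gamma$ and $\mathcal D\cap RB$ also differ in only $O(\rho R^{d-1})$ points. Hence

$$
|\mathcal S^\star\,\triangle\,(\mathcal D\cap RB)|=O(\rho R^{d-1/2})=O(R^{-1/2})\,|\mathcal S^\star| .\qquad\square
$$
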